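# Global convergence analysis of Givens parametrized gradient flows for generic data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of dominant eigenvectors or eigenspaces by gradient ascent on the angles of a mesh, that is, a fixed product of real or complex Givens rotations acting on neighbouring coordinates. The mesh is only assumed to be universal, so the minimal triangular and rectangular meshes are included. These parametrizations are singular, and they can create saddle points whose order grows with the dimension. We prove that, for almost every covariance matrix, every local maximum in the angles is nevertheless global. Using the non-oscillation theorem for analytic gradients, from a December 2026 preprint, we then prove that for the same matrices the gradient flow converges to a global maximum from almost every initial value. Both conclusions also hold for programming a universal Mach–Zehnder mesh to Haar-almost every unitary target. A $4\times4$ example shows that exceptional covariance matrices do exist.

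## 1. Introduction

An adaptive algorithm can keep a set of vectors orthonormal in two ways. It can correct them at each iteration, or it can write them as a product of plane rotations and adapt the angles. The second solution was introduced for eigenvector estimation by Regalia [19]. The same products describe the triangular [18] and rectangular [8] interferometers of programmable optics, whose angles are also trained by gradient methods [16]. On the manifold of orthonormal frames, the criteria of interest have no spurious local optimum [7]. The question is whether this remains true in the angles, and whether the gradient finds the optimum.

Delmas [9] studied a deflated version of Regalia's algorithm through its ordinary differential equation (ODE), and computed its asymptotic performance. His convergence argument identifies stationary points in the angles with stationary points of Rayleigh quotients. This is valid only where the differential of the parametrization has full rank.

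Later general results stop at the same obstacle. Levin, Kileel and Boumal [14] showed that a parametrization preserves local optima for all criteria exactly when it is an open map, which a mesh need not be. Wiedmann et al. [22] obtained global convergence under the assumption that the differential is onto everywhere, whereas every mesh loses rank at the origin in dimension $n\ge3$. The usual saddle avoidance theory [13] requires an unstable eigenvalue of the Hessian. The blow-up method of Achour, Hryniewicz and Westdickenberg [2] goes further, but requires the lowest order Taylor form to have isolated critical points on the sphere. Neither covers the saddle points of Section 6.2.

The aim of this paper is to answer the question for all universal meshes and almost all data, without adding any angle. The restriction to almost all data is necessary. It is in the spirit of the results of [6] on low-rank factorizations.

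The proof rests on the observation that the equations of the Schubert cells, written in the angles, satisfy an elliptic differential inequality. Several ingredients are borrowed. The link between products of rotations and Schubert cells goes back to Bott and Samelson [5]. Differentiating along a generic parameter is the method of Teissier's idealistic Bertini theorem [21]. Traceless Hessians were exploited for multilinear networks in [2]. Our convergence results use the non-oscillation theorem of the preprint [23], stated in Section 4. The absence of spurious local maxima does not depend on it.

Section 2 describes the parametrization. Its stationary points are classified in Section 3, and the convergence of the ODE and of the stochastic gradient algorithm is studied in Section 4. Section 5 treats unitary targets, and Section 6 gives examples.

The superscripts $T$ and $H$ denote transpose and conjugate transpose. The canonical basis is $e_1,\dots,e_n$, and $E_j=\mathrm{sp}\{e_1,\dots,e_j\}$. We write $x^+=\max(x,0)$. A Nash function is analytic and semialgebraic. A property is *generic* if it holds outside a semialgebraic set with empty interior, and therefore on an open set of full measure. The letters $c$ and $C$ denote positive constants that may change from line to line.

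## 2. Parametrization of the problem

A rotation of two neighbouring coordinates is written

$$T_i(\theta,\phi)=\exp(\theta J),\qquad J=e^{\mathrm i\phi}e_{i+1}e_i^T-e^{-\mathrm i\phi}e_ie_{i+1}^T. \tag{1}$$

A *mesh* is a product

$$\Phi(\Theta)=R_1\cdots R_LD,\qquad R_l=T_{i_l}(\theta_l,\phi_l), \tag{2}$$

where $i_1,\dots,i_L$ is an arbitrary fixed sequence. In the real case, $\phi_l=0$ and $D=I$. In the complex case, the $\phi_l$ and the phases of the diagonal unitary matrix $D$ are free. The vector $\Theta$ collects all the free angles and ranges over a torus of dimension $d$, regarded as an algebraic manifold through their sines and cosines.

The *triangular* mesh is $Q_1\cdots Q_mD$ with $Q_j=T_{n-1}\cdots T_j$. Its real version is that of [9,19], up to signs, shifts of the angles and reversal of the coordinates. The *rectangular* mesh has $n$ layers which, read from the right, are alternately $T_1T_3\cdots$ and $T_2T_4\cdots$.

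Let $q_j$ be the columns of $\Phi$, let $m<n$, and fix weights $w_1\ge\dots\ge w_m>w_{m+1}=0$. For a real symmetric or Hermitian matrix $\Gamma$, we maximize

$$F_\Gamma(\Theta)=\sum_{j=1}^m w_j\,q_j^H\Gamma q_j. \tag{3}$$

Equal weights give the subspace criterion of [9], and distinct weights give the individual eigenvectors. The criterion depends only on the flag of subspaces $V_j=\mathrm{sp}\{q_1,\dots,q_j\}$ for which $w_j>w_{j+1}$.

More generally, let $\mathcal Y$ be such a flag manifold or the group $U(n)$, and let $\Psi(\Theta)\in\mathcal Y$ be the point defined by $\Phi(\Theta)$. The mesh is *universal* if $\Psi$ is onto. **We assume this throughout.** It holds for the two meshes above [8,18,19].

Let $f_a(y)$ be a Nash function of $y\in\mathcal Y$ and of a parameter $a$ in a Nash manifold. Put $F_a=f_a\circ\Psi$. The associated ODE is

$$\frac{d\Theta}{d\tau}=G\,\nabla F_a(\Theta), \tag{4}$$

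where $G$ is any constant symmetric positive definite gain matrix. We often omit the subscript $a$.

The Hessian of $F$ in the angles is denoted by $H$, and its eigenvalues by $\mu_1\ge\dots\ge\mu_d$. A critical point is a *strict saddle* if $\mu_1>0$, and a *second-order point* otherwise. It is *regular* if $d\Psi$ is onto there, and *singular* otherwise. We need the family $f_a$ to be rich enough in the following sense.

**(R)** For generic $a$, at every second-order point $\Theta$, the map $\dot a\mapsto\eta=\partial_{\dot a}\,df_a(\Psi(\Theta))$ is onto the cotangent space of $\mathcal Y$.

This holds for (3) with $a=\Gamma$. Indeed, $f_\Gamma=\mathrm{Tr}(\Gamma P)$, where $P=\sum_j w_jq_jq_j^H$ embeds $\mathcal Y$ in the space of symmetric or Hermitian matrices. Moreover, every local maximum of $f_\Gamma$ on $\mathcal Y$ is global [7].

We use the standard facts on semialgebraic sets: quantifier elimination, choice, generic analyticity and dimension of fibres [3]. We also use the Bochnak–Łojasiewicz inequality [4]: an analytic function $g$ that vanishes at $p_0$ satisfies, near $p_0$,

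$$|g(p)|\le C\,|p-p_0|\,|\nabla g(p)|. \tag{5}$$

## 3. Stationary points of the parametrized criterion

### 3.1. Two properties of the meshes

The invertible upper triangular matrices act on flags with finitely many orbits, the Schubert *cells*. When $\mathcal Y=U(n)$, a cell means the set of matrices whose complete flag of columns lies in a given orbit. Each cell is a Nash submanifold of $\mathcal Y$. The following lemma is proved in Appendix A.

**Lemma 1.** *(a) Every point of a cell $\mathcal X$ has a Nash chart $(s,z)$ in which $\mathcal X=\{z=0\}$ and $Z=z\circ\Psi$ satisfies*

$$\left|\frac{\partial^2Z}{\partial\Theta_j^2}\right|\le C\,|dZ|,\qquad j=1,\dots,d. \tag{6}$$

*(b) If $\Theta$ is a second-order point of $f\circ\Psi$, then $\Psi(\Theta)$ is a critical point of the restriction of $f$ to its cell.*

### 3.2. Exploitation of the genericity

Let $\Theta_*$ be a second-order point, and let $\mathcal X$ be the cell of $y_*=\Psi(\Theta_*)$. We show that, for generic $a$, every such point satisfies

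$$\ker H\subset\ker d\Psi,\qquad \mathrm{range}\,d\Psi=T_{y_*}\mathcal X. \tag{7}$$

If the point is singular, then $k=d-\dim\mathcal X\ge1$. We show that in this case also

$$\dim\Psi^{-1}(y_*)<k, \tag{8}$$

$$-\mu_k\le C\,(\mu_1^++|\nabla F|)\quad\text{in a neighbourhood of }\Theta_*. \tag{9}$$

These conditions are semialgebraic. Suppose that one of them fails at some second-order point for every $a$ in an open set. After shrinking this set, we can choose an offending point $\Theta_*(a)$ that is a Nash function of $a$, with $y_*(a)$ in a fixed cell $\mathcal X$ and with the surjectivity in (R) valid.

For a direction $\dot a$, put $u=\partial_{\dot a}\Theta_*$. Differentiation of $\nabla F_a(\Theta_*(a))=0$ gives

$$Hu=-d\Psi^T\eta. \tag{10}$$

Since $\eta$ is arbitrary and $H$ is symmetric, $\ker H\subset\ker d\Psi$.

By Lemma 1(b), $y_*(a)$ is critical for $f_a|_{\mathcal X}$. Differentiation of this relation gives

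$$\mathrm{Hess}(f_a|_{\mathcal X})\,\dot y_*=-\eta|_{T\mathcal X},\qquad \dot y_*=d\Psi\,u.$$

The right-hand side is arbitrary. So this Hessian is invertible, the map $\dot a\mapsto\dot y_*$ is onto $T_{y_*}\mathcal X$, and $\dot y_*=0$ exactly when $\eta$ vanishes on $T_{y_*}\mathcal X$. For such an $\eta$, (10) gives $u^THu=0$. As $H\le0$, it follows that $Hu=0$, and hence $d\Psi^T\eta=0$. This proves (7).

If (8) failed, the fibres over an open subset of $\mathcal X$ would have dimension at least $k$, so $\Psi^{-1}(\mathcal X)$ would contain an open set. The rank of $d\Psi$ would be less than $\dim\mathcal Y$ on that set, and then everywhere by analyticity. By Sard's theorem this contradicts universality.

Finally, Appendix B shows that a failure of (9) contradicts (6).

### 3.3. Absence of spurious local maxima

Fix a generic $a$. At a regular second-order point, $df=0$ and $H=d\Psi^T\nabla^2f\,d\Psi$. By (7), $y_*$ is then a nondegenerate local maximum of $f$.

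At a singular second-order point, (7) and (9) show that $\ker H$ has dimension exactly $k$. By the splitting lemma, there are analytic coordinates $(\sigma,t)\in\mathbb R^{d-k}\times\mathbb R^k$, centred at $\Theta_*$, in which

$$F=F(\Theta_*)-\tfrac12|\sigma|^2+h(t),\qquad h(t)=O(|t|^3). \tag{11}$$

We may take $h$ to be Nash, since it is obtained in a Nash chart by eliminating $d-k$ variables with the implicit function theorem.

The function $h$ is not identically zero. Otherwise $\{\sigma=0\}$ would be a $k$-dimensional manifold of second-order points. The map $\Psi$ would be constant on it by (7), contrary to (8).

A change of coordinates replaces $H$ by a congruent matrix, up to $O(|\nabla F|)$. By the min–max principle, the congruence multiplies each ordered eigenvalue by a factor bounded above and below. Applying (9) on $\{\sigma=0\}$, we obtain, on a ball centred at the origin,

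$$\|\nabla^2h\|\le C\big(\lambda_{\max}(\nabla^2h)^++|\nabla h|\big). \tag{12}$$

Where $\lambda_{\max}(\nabla^2h)>0$, put $A=I+kC\,vv^T$, with $v$ a corresponding unit eigenvector. Elsewhere put $A=I$. Then

$$\mathrm{Tr}(A\nabla^2h)+kC|\nabla h|\ge0.$$

So $h$ is a subsolution of a uniformly elliptic linear equation with bounded coefficients. By Hopf's strong maximum principle [10, Theorem 3.5], a local maximum would make $h$ locally constant, and hence zero by analyticity. We have proved the following.

**Result 1.** *For any universal mesh, under (R) and for generic $a$, every local maximum of $F_a$ is regular and lies over a nondegenerate local maximum of $f_a$. In particular, for generic $\Gamma$, every local maximum of (3) is global.*

There is a consequence for *every* $\Gamma$: each connected component of a set $\{F_\Gamma\ge\text{const}\}$ contains a global maximum. Otherwise that component would have a compact neighbourhood on which the maximum is not global and exceeds the boundary values. This would persist for all nearby matrices, contrary to Result 1.

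## 4. Convergence of the gradient algorithms

By Łojasiewicz's theorem [15], every solution of (4) has finite length and converges to a critical point. The initial values that lead to a strict saddle form a null set, by the centre-stable manifold theorem [11,13]. It remains to treat the singular second-order points. Countably many charts (11) cover them, so we fix one such chart. Since the flow preserves null sets, we may examine trajectories at any integer time.

We use the following theorem of [23]; see also [24].

**Non-oscillation theorem.** *Let a gradient trajectory of a real analytic function, for a real analytic Riemannian metric, converge to a point $p$. Then every real analytic germ at $p$ has ultimately constant sign (positive, negative or zero) along the trajectory.*

The restrictions of these germs to the trajectory are closed under differentiation, so they generate a Hardy field. This field extends to a real closed Hardy field containing the time $\tau$ [20]. Consequently, every semialgebraic condition on $\tau$ and finitely many such functions is ultimately true or ultimately false, and every semialgebraic function of them is ultimately monotone.

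We also need a lemma on almost straight paths, proved in Appendix C.

**Lemma 2.** *Let $(U_\tau)$ be a semialgebraic family of bounded subsets of $\mathbb R^k$, and let $\varepsilon>0$. There are finitely many semialgebraic families $U^j_\tau\subset U_\tau$ which cover each $U_\tau$, except for a set of dimension less than $k$, and have the following property. Any $t,t'\in U^j_\tau$ are joined by a $C^1$ path $\gamma:[0,1]\to U_\tau$ with $|\gamma'-(t'-t)|\le\varepsilon|t'-t|$.*

### 4.1. Asymptotic behaviour of one trajectory

In the coordinates $p=(\sigma,t)$, the ODE reads $\dot p=M(p)\nabla F(p)$, where $M$ is analytic and symmetric positive definite. Consider a nonconstant trajectory that converges to a point $p_\infty=(0,t_\infty)$ which is not a strict saddle. Then $\nabla h(t_\infty)=0$, and (12) gives $\nabla^2h(t_\infty)=0$.

Put $\Delta(\tau)=F(p_\infty)-F(p(\tau))>0$. The ratio $|\nabla F|^2/\Delta$ has a limit in $[0,\infty]$.

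*Fast trajectories.* If this limit is not zero, $\Delta$ decays exponentially. So does $|p-p_\infty|$, by the Cauchy–Schwarz inequality on unit time intervals. The trajectory therefore lies on the strong stable manifold of $p_\infty$, which has dimension $d-k$.

As $h$ is not constant, the possible $t_\infty$ form a finite union of manifolds of dimension less than $k$. Along each of them the local strong stable manifolds form a $C^1$ family [11]. Their union is a null set.

*Slow trajectories.* If the limit is zero, then $|\sigma|^2=o(\Delta)$, so $\Delta\sim h(t_\infty)-h(t)$. Applying (5) to $h-h(t_\infty)$ and to the derivatives of $h$, we obtain

$$\Delta\le C\,|t-t_\infty|^2\,\|\nabla^2h(t)\|.$$

The Łojasiewicz gradient inequality gives a rational $\beta>0$ with $\tau^{1+\beta}\Delta\to0$, and this function is ultimately decreasing. By the Cauchy–Schwarz inequality, the length travelled during $[2^j\tau,2^{j+1}\tau]$ is at most

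$$C\big(2^j\tau\,\Delta(2^j\tau)\big)^{1/2}\le C\,2^{-j\beta/2}\big(\tau\Delta(\tau)\big)^{1/2}.$$

Summing over $j\ge0$ gives $|t-t_\infty|^2\le C\tau\Delta$. Also, $\tau|\nabla F|$ has a limit and $|\nabla F|$ is integrable. Hence, for large $\tau$,

$$\|\nabla^2h(t(\tau))\|\ge c/\tau,\qquad |\nabla F(p(\tau))|=o(1/\tau). \tag{13}$$

The matrix $\nabla^2h/\|\nabla^2h\|$ has a limit $B$ along the trajectory. By (12) and (13), $B$ has a positive eigenvalue.

### 4.2. Separation of two slow trajectories

Fix the limiting data $(p_0,B_0)$ of a slow trajectory, with $p_0=(0,t_0)$. We find $\varepsilon>0$ such that the slow trajectories with $|p_\infty-p_0|<\varepsilon$ and $\|B-B_0\|<\varepsilon$ form a null set. This suffices, because countably many of these neighbourhoods cover all limiting data.

For an integer $N\ge1$, apply Lemma 2 to

$$U_\tau=\Big\{t:\ |t-t_0|<\varepsilon,\ \ \frac1{N\tau}<\|\nabla^2h(t)\|<\varepsilon,\ \ \Big\|\frac{\nabla^2h(t)}{\|\nabla^2h(t)\|}-B_0\Big\|<\varepsilon\Big\}.$$

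By (13), each trajectory under consideration ultimately has $t(\tau)\in U_\tau$ for some $N$. By non-oscillation, it ultimately stays in one piece or in the lower-dimensional remainder. The latter trajectories form a null set.

It is therefore enough to fix integers $N,j,\tau_0$ and consider the trajectories that satisfy

$$t(\tau)\in U^j_\tau,\qquad |p(\tau)-p_0|<\varepsilon,\qquad |\nabla F(p(\tau))|\le\frac{\varepsilon}{N\tau}\qquad(\tau\ge\tau_0). \tag{14}$$

Let $\delta=(\delta_\sigma,\delta_t)$ be the difference of two of them. Below, all constants depend only on $(p_0,B_0)$ and the chart. Integrating $\nabla^2h$ along the path of Lemma 2 shows that the two values of $\nabla h$ differ by

$$\lambda\big(B_0\delta_t+O(\varepsilon)|\delta_t|\big),\qquad \lambda=\int_0^1\|\nabla^2h(\gamma(r))\|\,dr\in\Big[\frac1{N\tau},\varepsilon\Big].$$

The difference between the two values of $M$ contributes $O(\varepsilon)\lambda|\delta|$ to $\dot\delta$, by (14). Writing $M(p_0)$ in blocks, we have

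$$\dot\delta=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}\begin{bmatrix}-\delta_\sigma\\ \lambda B_0\delta_t\end{bmatrix}+O(\varepsilon)\big(|\delta_\sigma|+\lambda|\delta_t|\big).$$

Put $\xi=\delta_t-M_{21}M_{11}^{-1}\delta_\sigma$ and $K=M_{22}-M_{21}M_{11}^{-1}M_{12}>0$. Since $\lambda\le\varepsilon$,

$$\dot\xi=\lambda KB_0\xi+O(\varepsilon)\big(|\delta_\sigma|+\lambda|\xi|\big),\qquad \dot\delta_\sigma=-M_{11}\delta_\sigma+O\big(\varepsilon|\delta_\sigma|+\lambda|\xi|\big).$$

We measure $\xi$ with the inner product defined by $K^{-1}$. The matrix $KB_0$ is then self-adjoint, and it has a positive eigenvalue by Sylvester's law of inertia. Let $b$ be its smallest positive eigenvalue. Write $\xi=\xi_++\xi_-$ according to its positive and nonpositive eigenvalues, and consider

$$V=|\xi_+|-|\xi_-|-\kappa|\delta_\sigma|,\qquad 0<\kappa<1.$$

When $V>0$, we have $|\xi|\le2|\xi_+|$, and for almost all such $\tau$,

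$$\dot V\ge\lambda\,(b-C\kappa-C\varepsilon)\,|\xi_+|+(c\kappa-C\varepsilon)\,|\delta_\sigma|.$$

Choose $\kappa$ small, and then $\varepsilon$ much smaller. We obtain $\dot V\ge bV/(2N\tau)$ as long as $V>0$. Thus $V(\tau_0)>0$ would force $V\to\infty$, which (14) forbids.

Hence $|\xi_+|\le|\xi_-|+\kappa|\delta_\sigma|$ at time $\tau_0$ for any two trajectories satisfying (14). Their positions at that time lie on a Lipschitz graph of positive codimension, which is a null set. This gives our main result.

**Result 2.** *For any universal mesh, under (R), for generic $a$ and for every gain matrix $G$, the solution of (4) converges, from almost every initial value, to a point lying over a nondegenerate local maximum of $f_a$. In particular, for generic $\Gamma$, the gradient flow of (3) converges to a global maximum from almost every initial value.*

### 4.3. Convergence of the stochastic gradient algorithm

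Let $(x_j)$ be any stationary ergodic sequence with $\mathrm E[x_jx_j^H]=\Gamma$. This includes the independent and ARMA observations of [9]. Consider

$$\Theta_{j+1}=\Theta_j+\gamma_j\,G\,\nabla F_{x_jx_j^H}(\Theta_j),\qquad\gamma_j=\frac1{j+j_0}. \tag{15}$$

Put $\Sigma_j=\sum_{i<j}(x_ix_i^H-\Gamma)$. Almost surely, $\Sigma_j=o(j)$ and $\sum_{i<j}|x_i|^2=O(j)$. On any window of indices with $\sum\gamma_j\le T$, we therefore have $\sum\gamma_j|x_j|^2\le C_T$.

The field in (15) is linear in $x_jx_j^H$. Summation by parts and Gronwall's lemma then bound the deviation from the ODE on this window by $C_T\sup\gamma_j(1+\|\Sigma_j\|)$, the supremum being taken over the window. The bound tends to zero for late windows. It also tends to zero uniformly over all windows as $j_0\to\infty$.

The function $F_\Gamma$ has finitely many critical values. Choose $\rho>0$ such that its maximum is the only one taken on $\mathcal K=\{F_\Gamma\ge\max F_\Gamma-\rho\}$. The flow attracts $\mathcal K$ uniformly to the set of maxima. By Result 2, it brings almost every $\Theta_0$ into the interior of $\mathcal K$ in finite time.

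For large $j_0$, the iterates therefore enter $\mathcal K$, and they lie in it again at the end of each subsequent window of a suitable fixed length. Since the deviations vanish for late windows, we obtain the following.

**Result 3.** *For any universal mesh, generic $\Gamma$, stationary ergodic observations and almost every $\Theta_0$, there is almost surely a $j_*$ such that $F_\Gamma(\Theta_j)\to\max F_\Gamma$ in (15) for all $j_0\ge j_*$. The number $j_*$ depends on $\Theta_0$ and on the observations.*

## 5. Special case of unitary targets

Programming an interferometer consists in minimizing

$$\|\Phi(\Theta)-U\|_{\mathrm{Fro}}^2=2n-2\,\mathrm{Re\,Tr}\big(U^H\Phi(\Theta)\big) \tag{16}$$

for a unitary target $U$ [16]. The ideal Mach–Zehnder cells of [16] differ from (1) by diagonal phase factors and an affine change of $\theta$. Moving these factors to the end of the product is an invertible affine change of the angles, whose effect on the flow is absorbed in $G$.

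Take $\mathcal Y=U(n)$, $a=U$ and $f_U(Q)=\mathrm{Re\,Tr}(U^HQ)$. Diagonalizing $U^HQ$ shows that $Q=U$ is the only local maximum. The surjectivity in (R) can fail at particular pairs $(U,Q)$, but Appendix D shows that (R) itself holds. Results 1 and 2 give the following.

**Result 4.** *For any complex mesh that is universal for $U(n)$, and for Haar-almost every $U$, every local minimum of (16) has zero error. For every $G$, the descending gradient flow converges to zero error from almost every initial value.*

## 6. Examples

### 6.1. The triangular mesh

Suppose that the flag contains all of $V_1,\dots,V_m$. This is the case for distinct weights, and for (16) with $m=n-1$. We show that, for generic data, the triangular mesh then has no singular second-order point. For it, Results 2–4 do not need [23].

If no $\sin\theta$ vanishes in $Q_j$, then $Q_jE_l=E_{l-1}\oplus\mathrm{sp}\{Q_je_j\}$ for $l\ge j$. If none vanishes in $Q_1,\dots,Q_{j-1}$, induction gives

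$$Q_1\cdots Q_{j-1}E_l=E_{l-j+1}\oplus V_{j-1},\qquad l\ge j-1.$$

If no sine vanishes at all, then $E_{n-j}\oplus V_j$ is the whole space for every $j\le m$, so the cell is open. By (7), a second-order point there is regular.

Otherwise, take the first block $Q_j$ with a vanishing sine, and the smallest $i$ for which this occurs in its factor $T_i$. Then $V_j\subset E_{i-j+1}\oplus V_{j-1}$. This relation is invariant under upper triangular matrices, so it holds on the whole cell. Varying $\theta$ in that factor fixes $V_{j-1}$ and moves $q_j$ out of this subspace at nonzero speed. This contradicts (7).

### 6.2. The rectangular mesh

Take the real rectangular mesh with $m=1$ and $n\ge4$. Only one path leads from the first coordinate to the last. Hence

$$e_n^Tq_1=\prod_{l=1}^{n-1}\sin\vartheta_l,$$

where $\vartheta_l$ is the angle of $T_l$ in layer $l$.

Set these angles to zero. The rotations $T_l$ of the layers $l+2$, for $l\le n-2$, can still produce any unit vector of $E_{n-1}$. Choose $\Theta_*$ so that they produce the dominant eigenvector of the leading $(n-1)\times(n-1)$ block of $\Gamma$. Then

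$$F(\Theta)\le F(\Theta_*)+C|e_n^Tq_1|\le F(\Theta_*)+C|\Theta-\Theta_*|^{n-1}.$$

For almost every $\Gamma$, this point is not optimal, yet no increase is possible at an order lower than $n-1$. The singular points of Sections 3 and 4 therefore do occur for generic data.

### 6.3. An exceptional covariance matrix

Take $n=4$, $m=2$, weights $(2,1)$ and the real triangular mesh

$$\Phi=T_3(a_3)T_2(a_2)T_1(a_1)\,T_3(b_3)T_2(b_2).$$

Consider the point where $b_3=\pi/2$ and the other angles vanish. To first order,

$$q_1=e_1+a_1e_2,\qquad q_2=e_2-a_1e_1+a_2e_3+b_2e_4.$$

Moreover, $(q_1,q_2)=(e_1,e_2)$ whenever $a_1=a_2=b_2=0$. So $r=|q_1-e_1|+|q_2-e_2|$ is locally comparable to $|a_1|+|a_2|+|b_2|$. It follows that $e_3^Tq_1=\sin a_1\sin a_2\cos a_3=O(r^2)$.

Let $\Gamma=\mathrm{diag}(4,3,2,1)+\kappa(e_1e_3^T+e_3e_1^T)$. The diagonal part contributes at most $11-cr^2$ to (3), and the other part contributes $\kappa\,O(r^2)$. For small $\kappa\ne0$, the point is a local maximum. It is not global, since $e_1$ is not an eigenvector of $\Gamma$.

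Local maxima of analytic functions are stable under the gradient flow [1]. Genericity can therefore be removed from neither Result 1 nor Result 2.

## 7. Conclusion

For meshes of rotations on neighbouring coordinates, universality alone rules out spurious local optima for almost every covariance matrix or unitary target. Together with the non-oscillation theorem, it gives convergence of the gradient flow to a global optimum from almost every initial value.

We have not bounded the convergence time, and Result 3 requires gains that are small for the given initial value. Structured families such as Toeplitz matrices have measure zero, so for them only the statement on superlevel sets after Result 1 is guaranteed. The deflated recursion of [9,19] is not a gradient system and has not been treated here.

## Appendix A. Proof of Lemma 1

When $\mathcal Y=U(n)$, we work with the complete flag of columns.

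*Equations of a cell.* Given a flag $y\in\mathcal X$, choose a basis $b_1,\dots,b_n$ such that $E_i=\mathrm{sp}\{b_1,\dots,b_i\}$ for all $i$, and each space of the flag is $V_j=\mathrm{sp}\{b_i:i\in I_j\}$. For a nearby flag, let $\Pi_j$ be the projector onto its space of dimension $j$, along the fixed complement $\mathrm{sp}\{b_i:i\notin I_j\}$. If the flag moves under $\dot x=Ax$, then

$$\dot\Pi_j=(I-\Pi_j)A\Pi_j. \tag{17}$$

For each pair $(i,i')$ with $i\in I_j$ and $i'\notin I_j$ for some $j$, choose one such $j$. Let $z_{i'i}$ be the coefficient of $b_{i'}$ in $\Pi_jb_i$. At $y$, (17) gives $\dot z_{i'i}=A_{i'i}$, with $A$ written in the basis $(b_i)$. So these functions form a chart, and $T_y\mathcal X$ is defined by $dz_{i'i}=0$ for $i'>i$.

On the cell, $\Pi_jb_i\in E_i$. Thus the $z_{i'i}$ with $i'>i$ are local equations of $\mathcal X$. We take their real and imaginary parts as $z$, and complete them by Nash coordinates $s$.

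*Proof of (a).* Let $\zeta=\beta\,\Pi b$ be one of these equations, where $\beta$ is a row vector. Put $v=\Pi b$, $\omega=\beta(I-\Pi)$ and $\nu=v\omega$. By (17), $\dot\zeta=\mathrm{Tr}(\nu A)$.

Let $\Phi_l=R_1\cdots R_l$ and $\nu_l=\Phi_l^H\nu\Phi_l$, so that $\nu_{l-1}=R_l\nu_lR_l^H$. Let $c_l$ be the $(i_l,i_l+1)$ entry of $\nu_l$. Let $\rho_l$ be the Frobenius norm of the lower triangular part of $\nu_l$, diagonal included. Since $v$ lies in a space of the flag and $\omega$ annihilates that space, $\rho_L=0$.

Conjugation by $R_l$ is an isometry. It preserves the strictly upper triangular matrices whose $(i_l,i_l+1)$ entry is zero. Therefore

$$\rho_{l-1}\le\rho_l+|c_l|. \tag{18}$$

Moreover,

$$\frac{\partial\zeta}{\partial\theta_l}=e^{\mathrm i\phi_l}c_l-e^{-\mathrm i\phi_l}(\nu_l)_{i_l+1,i_l},$$

so $|c_l|\le|\nabla\zeta|+\rho_l$. Downward induction gives $\rho_l+|c_l|\le C|\nabla\zeta|$ for all $l$.

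Let $O_l$ be the orthogonal projector onto the span of the columns $i_l$ and $i_l+1$ of $\Phi_l$. As $\nu$ has rank at most one,

$$|O_lv|\,|\omega O_l|=\|O_l\nu O_l\|\le C|\nabla\zeta|.$$

Now vary $\theta_l$ or $\phi_l$. The generator satisfies $A=O_lAO_l$ and $\dot A=O_l\dot AO_l$. Differentiating (17) gives

$$\ddot\zeta=\omega\big[\dot A+A(I-2\Pi)A\big]v.$$

Hence $|\ddot\zeta|\le C|\omega O_l|\,|O_lv|\le C|\nabla\zeta|$. The phases of $D$ do not affect $\zeta$. This proves (6).

*Proof of (b).* Write the covector $df$ at $\Psi(\Theta)$ as $A\mapsto\mathrm{Re\,Tr}(\nu A)$. For $\mathcal Y=U(n)$, criticality in the phases of $D$ ensures that $df$ does come from a covector on the flag manifold. Define $\nu_l$, $c_l$ and $\rho_l$ from this $\nu$ as above. Matrices that are upper triangular in the frame $\Phi_L$ fix the flag, so again $\rho_L=0$.

Suppose that $\rho_l=0$. Then

$$0=\frac{\partial F}{\partial\theta_l}=\mathrm{Re}(e^{\mathrm i\phi_l}c_l).$$

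In the real case this gives $c_l=0$. In the complex case we also have

$$0=\frac{\partial F}{\partial\phi_l}=\sin\theta_l\cos\theta_l\,\mathrm{Re}(\mathrm ie^{\mathrm i\phi_l}c_l),$$

so $c_l=0$ if $\sin\theta_l\cos\theta_l\ne0$.

If $\sin\theta_l\cos\theta_l=0$, adding $\alpha$ to $\phi_l$ multiplies $R_l$ on the right by a diagonal matrix whose phases are linear in $\alpha$. This can be compensated in the later $\phi$'s and in $D$. So $\Phi$ is constant on a straight line through $\Theta$. Since $H\le0$, the direction of this line lies in $\ker H$.

On the line, $\nu_{l-1}$ is constant and $\partial F/\partial\theta_l=\mathrm{Re\,Tr}\big(\nu_{l-1}J(\phi_l+\alpha)\big)$. The derivative of this expression at $\alpha=0$ must vanish. It equals $\pm\mathrm{Re}(\mathrm ie^{\mathrm i\phi_l}c_l)$, because $R_l^H(\partial_\phi J)R_l=\pm\partial_\phi J$ for these values of $\theta_l$. So $c_l=0$ here too.

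By (18), $\rho_{l-1}=0$. Finally, $\nu=\nu_0$ is strictly upper triangular, so $df$ vanishes on every upper triangular generator. These generators span the tangent space of the cell. ∎

## Appendix B. Proof of the relation (9)

We continue with the branch $\Theta_*(a)$ of Section 3.2, and suppose that (9) fails along it. Shrink the parameter set so that $y_*(a)$ stays in one chart of Lemma 1, and write $\Psi=(S,Z)$ in this chart.

By semialgebraic choice, there are points $\Theta(a,\epsilon)$ tending to $\Theta_*(a)$ as $\epsilon\to0^+$ at which

$$\mu_1^++|\nabla F|<-\epsilon\mu_k.$$

We use the Puiseux theorem with parameters [17]. On a smaller open set of $a$ and for small $\epsilon$, a semialgebraic function $g(a,\epsilon)$ is either zero or a rational power of $\epsilon$ times an analytic function of $(a,\epsilon^{1/q})$ that does not vanish at $\epsilon=0$. In particular, $|\partial_ag|\le C|g|$.

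Apply this to the sines and cosines of $\Theta(a,\epsilon)$, and to the components of $\nabla F$, $Z$ and $dZ$ at that point. Then fix $a$ and let $\epsilon\to0$. The vector $u=\partial_{\dot a}\Theta(a,\epsilon)$ tends to $\partial_{\dot a}\Theta_*(a)$, and for bounded $\dot a$,

$$Hu+d\Psi^T\eta=O(|\nabla F|),\qquad dZ\,u=O(|Z|),\qquad \nabla^2Z\,u=O(|dZ|). \tag{19}$$

By (7), $dS$ is onto near $\Theta_*$. Let $\mathcal E=\ker dS$, which has dimension $k$, and let $\mu$ be the norm of the form $H$ restricted to $\mathcal E$. The min–max principle gives $\mu\ge-\mu_k>0$. Thus

$$H\le\epsilon\mu I,\qquad|\nabla F|\le\epsilon\mu. \tag{20}$$

The linear map $\dot a\mapsto dS\,u$ tends to the surjective map $\dot a\mapsto\dot y_*$ of Section 3.2. We can therefore choose two families of bounded directions $\dot a$, depending on $\epsilon$.

- For the first family, the vectors $dS\,u$ form the canonical basis. The corresponding $u$ span a complement $\mathcal E'$ of $\mathcal E$, with bounded projections.
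- For the second family, the vectors $u_i$ lie in $\mathcal E$, and the covectors $\eta_i$ tend to the $dz_i$.

*Step 1: $|dZ|=o(\mu)$.* By (5), $|Z|\le o(1)|dZ|$. By (19), $dZ$ is $O(|Z|)$ on $\mathcal E'$. So $|dZ|$ is comparable to the norm of its restriction to $\mathcal E$.

For unit vectors $v\in\mathcal E$, the first relation of (19) gives

$$|dZ\,v|\le C\sum_i|u_i^THv|+o(\mu). \tag{21}$$

Hence $|dZ|=O(\mu)$ and $|Z|=o(\mu)$. As $dS\,u_i=0$, (19) now yields

$$u_i^THu_i=O(|Z|)+o(\mu)=o(\mu).$$

Apply the Cauchy–Schwarz inequality to the nonnegative form $\epsilon\mu I-H$ on $\mathcal E$. It gives $u_i^THv=o(\mu)$ for unit $v\in\mathcal E$. By (21), $|dZ|=o(\mu)$.

*Step 2: the trace.* From $\nabla F=dS^Tf_s+dZ^Tf_z$, we get $f_s=o(\mu)$. The chain rule gives

$$H=d\Psi^T\nabla^2f\,d\Psi+\sum_if_{s_i}\nabla^2S_i+\Omega,\qquad \Omega=\sum_if_{z_i}\nabla^2Z_i.$$

On $\mathcal E$, the first two terms are $o(\mu)$, so $\Omega=H+o(\mu)$ there. By the last relation of (19), $\Omega v=o(\mu)$ for unit $v\in\mathcal E'$.

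Together with (20), this shows that every eigenvalue of $\Omega$ is at most $o(\mu)$. Some unit $v\in\mathcal E$ satisfies $v^THv=-\mu$, so one eigenvalue is at most $-\mu+o(\mu)$. Therefore

$$\mathrm{Tr}\,\Omega\le-\mu+o(\mu).$$

But (6) gives $|\mathrm{Tr}\,\Omega|\le C|dZ|=o(\mu)$. This is a contradiction. ∎

## Appendix C. Proof of Lemma 2

We use induction on $k$. For $k=1$, the pieces are intervals.

For larger $k$, we use Kurdyka's decomposition into L-regular cells, with parameters [12, Section 1]. Up to sets of lower dimension, it writes $U_\tau$ as a union of finitely many semialgebraic families of bands

$$\{(x,y):\ x\in U'_\tau,\ \ g(x)<y<g(x)+w(x)\}.$$

Each band has its own orthonormal coordinates, and $U'_\tau\subset\mathbb R^{k-1}$ is open. The functions $g$ and $w>0$ are $C^1$, with gradients bounded independently of $\tau$.

Subdivide each base so that $\nabla g$ and $\nabla w$ vary by at most $\varepsilon$ on each part, and apply the induction hypothesis to the parts. Take two points of the band, at distance $\ell$, over one resulting piece. Let $x(r)$ be the path joining their projections. Along it, the derivatives of $g$ and $w$ differ from their mean values by $O(\varepsilon\ell)$.

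Let $\alpha(r)$ and $\bar w(r)$ be the affine interpolations of the endpoint values of $y-g$ and $w$. Define

$$y(r)=g+w\,\frac{\alpha}{\bar w}=g+\alpha+(w-\bar w)\frac{\alpha}{\bar w}.$$

This path has the required endpoints. It stays in the band, since $0<\alpha<\bar w$. Moreover,

$$|w-\bar w|\le C\varepsilon\ell\min(r,1-r),\qquad\left|\Big(\frac{\alpha}{\bar w}\Big)'\right|\le\frac{\bar w(0)\,\bar w(1)}{\bar w(r)^2}\le\frac1{4r(1-r)}.$$

Hence $y'=y(1)-y(0)+O(\varepsilon\ell)$. Starting from a smaller $\varepsilon$ completes the proof. ∎

## Appendix D. Proof of the property (R) for unitary targets

At a second-order point, work in an orthonormal eigenbasis of $W=U^H\Phi$, with eigenvalues $e^{\mathrm i\alpha_j}$. Write $\dot U=UX$ and $\dot\Phi=\Phi Y$, where $X$ and $Y$ are skew-Hermitian with diagonal entries $\mathrm ix_j$ and $\mathrm iy_j$. The covector in (R) is

$$\eta_X(Y)=-\mathrm{Re\,Tr}(XWY)=\sum_jx_jy_j\cos\alpha_j+\sum_{j<l}\mathrm{Re}\big[(e^{\mathrm i\alpha_l}+e^{-\mathrm i\alpha_j})X_{jl}\overline{Y_{jl}}\big].$$

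So $X\mapsto\eta_X$ is onto unless $\alpha_j+\alpha_l=\pi$ modulo $2\pi$ for some $j$ and $l$, possibly equal.

Suppose that such a relation holds on a Nash branch $\Theta_*(U)$ of second-order points over an open set of targets. Shrink the set so that the multiplicities and the list of these relations are constant.

Each direction $X$ now determines $u=\dot\Theta_*$ and $Y$. From $\dot W=-XW+WY$, we get $\dot\alpha_j=y_j-x_j$. For two directions $X$ and $X'$, relation (10) gives

$$\eta_X(Y')=-u'^THu=\eta_{X'}(Y). \tag{22}$$

Suppose first that $\alpha_1+\alpha_2=\pi$ with $\cos\alpha_1\ne0$. Take $X=\mathrm{diag}(\mathrm i,-\mathrm i,0,\dots,0)$. For every $X'$,

$$\eta_X(Y')=(y_1'+y_2')\cos\alpha_1=(x_1'+x_2')\cos\alpha_1.$$

This vanishes for $X'=X$, so $u^THu=0$ and $Hu=0$. By (22), it then vanishes for every $X'$, which is false.

In the remaining case, we may suppose that $\cos\alpha_1=0$. Take $X=\mathrm{diag}(\mathrm i,0,\dots,0)$, for which $\eta_X=0$. By (22), $y_j=0$ whenever $\cos\alpha_j\ne0$. When $\cos\alpha_j=0$, the angle $\alpha_j$ is constant on the branch, so $y_j=x_j$. Therefore

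$$\nabla F^Tu=\mathrm{Re\,Tr}(WY)=-\sin\alpha_1\ne0,$$

which is impossible at a critical point. ∎
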